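\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Multi-label Learning with Missing Labels:\\ Optimal Rates in the Number of Observed Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Jain, Kar and Dhillon bounded the excess risk of empirical risk minimization (ERM) over a trace norm ball of radius $\lambda$ when each of $n$ training points reveals $s$ of its $L$ labels. Their main bound has two limitations: (a) the guarantee per label does not improve with $s$, and (b) it is strong only for nearly isotropic, sub-Gaussian features. We remove both. Let the features have mean squared norm at most one, and let $\sigma$ bound the eigenvalues of their second moment matrix. For nonnegative Lipschitz losses and arbitrarily dependent labels, we show that the expected excess risk of ERM per label is at most of order
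\[
\lambda\sqrt{\frac{\sigma}{ns}}+\frac{\lambda}{\sqrt{nL}}+\Big(\frac{\lambda}{n\sqrt s}\Big)^{2/3}.
\]
For convex losses we give a one-pass algorithm whose bound consists of the first two terms alone. We then prove matching lower bounds for the hinge loss. Up to constants and trivial truncations, the three terms are the worst-case rate of ERM, and the first two are the minimax rate among learners that respect the trace norm constraint. In particular, avoiding uniform convergence can improve the rate by a polynomial factor, which answers a question of Yu et al.
\end{abstract}

\section{Introduction}

In applications such as image annotation and document tagging, the number $L$ of possible labels is so large that an annotator can check only a few of them on each data point. Whoever collects the data must therefore choose both the number $n$ of points and the number $s$ of labels checked per point. Labels on the same point share a feature vector and may be strongly dependent, so it is not clear how much the additional labels are worth.

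Yu et al.~\cite{YJKD} studied this problem for linear predictors $Z\in\R^{d\times L}$ of trace norm at most $\lambda$, with labels revealed uniformly at random. Normalize the features so that $\E\|x\|_2^2=1$, and let $\sigma=\|\E xx^\top\|_2$. For features that are sub-Gaussian with parameter $\eta$, their main result (Theorem~4) bounds the excess risk of ERM per label, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
O\Bigg(\lambda\sqrt{\frac{d(\eta^2+\sigma)}{nL}}+\sqrt{\frac{\log(1/\delta)}{n}}\Bigg).
\end{equation}
Without the tail assumption, their Theorem~3 has the leading term $\lambda/\sqrt n$. Neither bound improves with $s$. They also ask whether better bounds are available outside the uniform convergence framework.

In this paper we determine the dependence on $s$. The optimal rate is
\begin{equation}\label{eq:new}
\lambda\sqrt{\frac1n\Big(\frac{\sigma}{s}+\frac1L\Big)},
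\end{equation}
with no dependence on $d$, no logarithmic factor and no assumption beyond second moments. Thus, up to $s\approx\sigma L$, a further label on an existing point is worth as much as a label on a new point. From there on, every feature distribution admits the rate $\lambda/\sqrt{nL}$ that \eqref{eq:old} gives for isotropic Gaussians, and more labels do not help in the worst case.

We show that ERM attains \eqref{eq:new}, even for non-convex losses, up to one additional term. That term is absorbed by \eqref{eq:new} and the usual $n^{-1/2}$ once $n\ge(L/s)^2$. For smaller samples it can dominate, and we prove that ERM does incur it. For convex losses, an algorithm that skips certain training points avoids it at every sample size.

\medskip\noindent{\bf Related Work.}
The closest results are those of Maurer and Pontil. Their multi-task bound \cite{MP13} concerns $s=1$, a fixed number of points per task and $\|x\|_2\le1$. In our notation its leading terms are $\lambda\sqrt{\sigma/n}+\lambda\sqrt{\log n/(nL)}$, so they already replace the dimension by the top eigenvalue. Their extension to shared inputs \cite{MP16} uses vector contraction, which for an averaged loss gives the same expression at $s=L$. Local Rademacher bounds \cite{XLTX} and refined contraction inequalities \cite{ZZ24,ZZ25} treat fully observed labels. The guarantees of \cite{NJ,BKF} assume that a low-rank model generates the labels. We know of no earlier bound for ERM in the agnostic setting that gains the factors $\sqrt\sigma$ and $1/\sqrt s$ together. In online matrix prediction, regret bounds in terms of a matrix variance are known \cite{FRS}; they require bounded data and contain a logarithm of the dimension.

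Our proofs borrow several ideas. The potential is a dimension-free variant of the barrier of Batson, Spielman and Srivastava \cite{BSS}, which was applied to random matrices in \cite{SV} and related to online learning in \cite{ALO}. Using one potential for both a martingale inequality and an algorithm follows \cite{FRS}. Deleting a small part of a random matrix to reduce its norm appears in \cite{FO}, and truncation for heavy-tailed matrices in \cite{Min}. Treating part of the sample without contraction is used for matrix completion in \cite{SSS}. Our reduction from $s$ labels to one uses random isolation, in the spirit of \cite{VV}.

\medskip\noindent{\bf Paper Organization.}
Section~\ref{sec:form} sets up the model and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:bounds} states and discusses the bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

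\section{Problem Formulation}\label{sec:form}

A training point consists of features $x\in\R^d$, labels $y\in\{-1,+1\}^L$ and locations $l^1,\dots,l^s\in[L]$, where $1\le s\le L$. The learner sees $x$, the locations, and the labels at those locations. The $n$ training points are i.i.d. Let $m_l$ be the number of locations equal to $l$, and let $\Omega=\{l:m_l>0\}$. For a predictor $Z$ with columns $Z_l$, put
\[
f(Z)=\frac1s\sum_{l=1}^L m_l\,\ell(y^l,\ip{Z_l}{x}),\qquad
\cL(Z)=\E f(Z),\qquad \hL(Z)=\frac1n\sum_{i=1}^nf_i(Z),
\]
where $f_i$ is $f$ at the $i$th point. In \cite{YJKD} the losses at a point are summed instead of averaged, so we have divided the bounds quoted from there by $s$.

Let $\cZ=\{Z:\|Z\|_{\tr}\le\lambda\}$ with $\lambda>0$, and let $Z^*$ minimize $\cL$ over $\cZ$. The \emph{excess risk} is $\cE(Z)=\cL(Z)-\cL(Z^*)$. For matrices, $\|\cdot\|_2$ is the spectral norm. The letters $c,C$ denote positive absolute constants. We make three assumptions, with parameters $\sigma,q\in(0,1]$.
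\begin{itemize}
\item[(A1)] $\E\|x\|_2^2\le1$ and $\E xx^\top\preceq\sigma I$.
\item[(A2)] The loss $\ell$ is nonnegative and $1$-Lipschitz in its second argument, and $\ell(\pm1,0)\le1$.
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(a)] The locations are i.i.d.\ with law $p$, independent of $(x,y)$, and $sp_l\le q$ for all $l$.
\item[(b)] The locations are distinct, and $\PP[l\in\Omega\mid x]\le q$ almost surely for all $l$.
\end{itemize}
\end{itemize}
Assumption (A2) covers the hinge and logistic losses and, after rescaling, all bounded Lipschitz losses. By \emph{uniform sampling} we mean locations drawn uniformly, with or without replacement, independently of $(x,y)$. This is the model of \cite{YJKD}, and it satisfies (A3) with $q=s/L$. Case (b) also lets the locations depend on each other and on $(x,y)$; then $\cL$ is the risk on the labels that get revealed.

In both cases, $q_l=\E[m_l\mid x]$ satisfies
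\begin{equation}\label{eq:mom}
q_l\le q,\qquad \sum_lq_l=s,\qquad \E[m_l^2\mid x]\le2q_l,\qquad \E[m_l^3\mid x]\le5q_l,
\end{equation}
because $m_l$ is either binomial with mean at most one or $\{0,1\}$-valued. Throughout we write
\[
\nu=\sigma+q,\qquad R=\lambda\sqrt{\frac{\nu}{ns}},\qquad \Delta=\Big(\frac{\lambda}{n\sqrt s}\Big)^{2/3}.
\]
Under uniform sampling, $R$ is the rate \eqref{eq:new}.

\section{Algorithms}\label{sec:alg}

Our first learner is ERM, which returns any minimizer $\hat Z$ of $\hL$ over $\cZ$. The second makes one pass over the data. It is built on a potential that we also use to analyze ERM.

\subsection{A Barrier Potential for the Spectral Norm}

Fix $u_0>0$. For $M\in\R^{d\times L}$ with singular values $\tau_j$, define
\[
F(u,M)=u+\nu\sum_j\frac{u\tau_j^2}{u-\tau_j^2},\qquad U(M)=\min_{u\ge u_0}F(u,M),
\]
where $F=+\infty$ if $u\le\|M\|_2^2$. The minimizer $u$ exists and is unique: it is $u_0$ if $M=0$, and otherwise $F(\cdot,M)$ is strictly convex and diverges at both ends of $(\|M\|_2^2,\infty)$. With this $u$, put
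\begin{gather*}
H_1=(I-MM^\top/u)^{-1},\qquad H_2=(I-M^\top M/u)^{-1},\\
D_M=2\nu H_1MH_2,\qquad h_M(X)=\|H_1XH_2\|_F^2 .
\end{gather*}
We call $h_M(X)$ the \emph{leverage} of $X$ at $M$. Since $H_1,H_2\succeq I$, it is at least $\|X\|_F^2$. The next lemma, proved in Appendix~\ref{app:potential}, says that $U$ is smooth in directions of small leverage, and that random rank-one directions have bounded leverage on average, whatever $M$ is.

\begin{lemma}\label{lem:pot}
We have $U(0)=u_0$, and the following hold for every $M$.
\begin{enumerate}
\item[(i)] $U(M)\ge\|M\|_2^2$.
\item[(ii)] If $h_M(X)\le u_0/16$, then $U(M+X)\le U(M)+\ip{D_M}{X}+16\nu h_M(X)$.
\item[(iii)] Let $x$ satisfy (A1), and let $v\in\R^L$ be random with $\E[\|v\|_2^2\mid x]\le\alpha$ and $\E[vv^\top\mid x]\preceq\beta qI$. Then, for every fixed matrix $Y$,
\[
\E h_M(xv^\top)\le8(\alpha+\beta),\qquad \E\ip{Y}{xv^\top}^2\le\tfrac14\beta\nu^2\|Y\|_F^2 .
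\]
\end{enumerate}
\end{lemma}

\subsection{A One-pass Method for Convex Losses}

\noindent{\bf Algorithm 1.} Given $\Lambda\ge1$, set $u_0=n\nu/\Lambda$, $\gamma=\lambda/(40\sqrt{n\nu})$ and $M_0=0$. For $i=1,\dots,n$:
\begin{enumerate}
\item Choose $N_i$ minimizing $\lambda\|M_{i-1}-N\|_2+\gamma U(N)$ over $N$, and set $Z^{(i)}=\gamma D_{N_i}$.
\item Set $X_i=-\sqrt s\,\nabla f_i(Z^{(i)})$, using any subgradient.
\item Set $\theta_i=1$ if $h_{N_i}(X_i)\le u_0/16$, and $\theta_i=0$ otherwise. Set $M_i=M_{i-1}+\theta_iX_i$.
\end{enumerate}
Return $\bar Z=\frac1n\sum_iZ^{(i)}$.

\medskip
The first step needs one SVD and a convex minimization in two real variables, and it always produces $Z^{(i)}\in\cZ$; see Appendix~\ref{app:step}.

\section{Generalization Error Bounds}\label{sec:bounds}

Our main theorem concerns the estimator analyzed in \cite{YJKD}. It does not require convexity.

\begin{theorem}\label{thm:erm}
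Under (A1)--(A3), for every $n$,
\[
\E\,\cE(\hat Z)\le\E\sup_{Z\in\cZ}\big(\cL(Z)-\hL(Z)\big)\le C(R+\Delta).
\]
If also $\ell\le1$, then with probability at least $1-\delta$,
\[
\cE(\hat Z)\le C(R+\Delta)+\sqrt{\frac{2\log(1/\delta)}{n}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:erm}. Since the bound is uniform, it also applies to ERM over any closed subset of $\cZ$, such as a rank-constrained class, relative to the best predictor in that subset.

To compare with \eqref{eq:old}, take uniform sampling and $\ell\le1$. We have $\Delta=R^{2/3}(n\nu)^{-1/3}\le R+1/(n\nu)$. Hence, for $n\ge\min\{L/s,1/\sigma\}^2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:cor}
\cE(\hat Z)\le C\Bigg(\lambda\sqrt{\frac{\sigma}{ns}}+\frac{\lambda}{\sqrt{nL}}+\sqrt{\frac{\log(e/\delta)}{n}}\Bigg).
\end{equation}
In the same way $\Delta\le\lambda/\sqrt{ns}+1/n$. So for all $n$, the distribution-free term $\lambda/\sqrt n$ of \cite{YJKD} improves to $\lambda/\sqrt{ns}$. (The tightness example given there has $s=1$.)

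The proof of \eqref{eq:old} assumes $d\ge L$. Whenever \eqref{eq:old} improves on $\lambda/\sqrt n$, that proof also needs $n\ge\frac12L^2\log L$, so \eqref{eq:cor} applies. As $d\sigma\ge1$ and $d\ge L$ there, we have $\sigma/s+1/L\le2d\sigma/L$. Theorem~\ref{thm:erm} therefore contains \eqref{eq:old} throughout the range in which it was proved. The two rates agree for isotropic Gaussian features, and they can be far apart otherwise. For example, take $\lambda=s=\sqrt L$, $\sigma=1/\sqrt L$ and $n\ge L$. Then \eqref{eq:cor} is of order $n^{-1/2}$, while the bounds of \cite{YJKD}, and the term $\lambda\sqrt{\sigma/n}$ of \cite{MP13,MP16}, are at least of order $L^{1/4}n^{-1/2}$.

For small $n$ the term $\Delta$ can dominate $R$. It can then also exceed the logarithmic loss in \cite{MP13}, which assumes bounded features. Algorithm~1 has neither defect.

\begin{theorem}\label{thm:alg}
Assume (A1)--(A3), and let $\ell$ be convex in its second argument. The output of Algorithm~1 lies in $\cZ$. With $\Lambda=1$ it satisfies $\E\,\cE(\bar Z)\le50R$. With $\Lambda=\log(e/\delta)$ it satisfies, with probability at least $1-\delta$,
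\[
\cE(\bar Z)\le50\,\lambda\sqrt{\frac{(\sigma+q)\log(e/\delta)}{ns}} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:alg}, also covers some non-decomposable ranking losses. We next show that both theorems are sharp. Put
\[
b=\lambda/\sqrt L,\qquad T=L/s,\qquad B=\min\{1,b\sqrt\sigma\}.
\]
Under uniform sampling,
\begin{equation}\label{eq:triv}
|\cL(Z)-\cL(0)|\le\frac1L\sum_l\sqrt\sigma\,\|Z_l\|_2\le b\sqrt\sigma\qquad(Z\in\cZ),
\end{equation}
so the zero predictor has excess risk at most $B$. The \emph{worst-case risk} of a learner is the supremum of its expected excess risk over all $d$ and all distributions satisfying (A1).

\begin{theorem}\label{thm:lower}
Consider uniform sampling and the hinge loss $\ell(y,t)=(1-yt)_+$. Then $R=b\sqrt{(1+\sigma T)/n}$ and $\Delta=(b^2T/n^2)^{1/3}$, and the following hold.
\begin{enumerate}
\item[(i)] For all $n,L,s,\lambda,\sigma$, the infimum of the worst-case risk over learners with outputs in $\cZ$ lies between $c\min\{B,R\}$ and $C\min\{B,R\}$.
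\item[(ii)] If $n\lambda^2\ge s$, the worst-case risk $W$ of ERM, with any rule for breaking ties, satisfies
\[
c\min\{B,R+\Delta\}\le\min\{1,W\}\le C\min\{B,R+\Delta\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $b$, both rates depend on $L$ and $s$ only through the observed fraction $s/L$. Claim~\ref{cl:bounded} in that appendix shows that, in a range of parameters, $R$ remains a lower bound for bounded features and unrestricted predictors.

Theorem~\ref{thm:lower} answers the question of \cite{YJKD} for this class of distributions. When $\Delta=O(R)$, no learner with outputs in $\cZ$ improves on the uniform convergence bound, apart from the trivial truncation at $B$. When $R$ is much smaller than both $\Delta$ and $B$, an improvement is possible, but it requires replacing ERM. For instance, with $b=1$, $\sigma=1/T$ and $n=T^{5/4}$, ERM has worst-case risk of order $T^{-1/2}$, and Algorithm~1 achieves $T^{-5/8}$. The reason is that ERM can spend its trace norm budget on memorizing a few points of large norm.

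\section{Conclusion}\label{sec:concl}

We determined, up to constants, how the excess risk of trace norm constrained multi-label learning depends on the number of labels observed per point, both for ERM and for the best learner in the class. The upper bounds use only second moments and allow any dependence among the labels. We have not settled whether some learner attains the rate $R$ at all sample sizes for non-convex losses, nor the exact small-sample rate of ERM for bounded features.

\appendix

\section{Algorithm Details}

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:potential}

The identity $U(0)=u_0$ and part (i) follow from the definition. Let $u$ be the minimizer for $M$.

\medskip\noindent\emph{Part (ii).} For a $d\times L$ matrix $Y$, write $\tilde Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Put
\[
G=(I-\tilde M/\sqrt u)^{-1},\qquad H=(I-\tilde M^2/u)^{-1}=\diag(H_1,H_2).
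\]
The nonzero eigenvalues of $\tilde M$ are the nonzero numbers $\pm\tau_j$, so
\begin{equation}\label{eq:res}
F(u,M)=u+\frac{\nu u}{2}\tr(G-I).
\end{equation}
The matrices $G$, $H$ and $\tilde M$ commute, and $G=(I+\tilde M/\sqrt u)H$. Hence $0\prec G\preceq2H\preceq2H^2$, which gives
\[
\|GH^{-1}\|_2\le2,\qquad\|G^{1/2}H^{-1}\|_2\le\sqrt2 .
\]
Let $Q=G^{1/2}\tilde XG^{1/2}/\sqrt u$. Then
\[
\|Q\|_2\le2\|H\tilde XH\|_2/\sqrt u\le2\sqrt{h_M(X)/u_0}\le1/2 .
\]
So $I-(\tilde M+\tilde X)/\sqrt u=G^{-1/2}(I-Q)G^{-1/2}$ is positive definite. Thus $u>\|M+X\|_2^2$, and the analogue of \eqref{eq:res} holds for $M+X$. Since $(I-Q)^{-1}\preceq I+Q+2Q^2$,
\[
U(M+X)\le F(u,M+X)\le U(M)+\frac{\nu u}{2}\tr(GQ)+\nu u\tr(GQ^2).
\]
The off-diagonal block part of $G^2=(I+\tilde M/\sqrt u)^2H^2$ is $2H\tilde MH/\sqrt u$. The linear term is therefore
\[
\frac{\nu\sqrt u}{2}\tr(G^2\tilde X)=\nu\tr(H\tilde MH\tilde X)=\ip{D_M}{X}.
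\]
The quadratic term is $\nu\|G\tilde XG^{1/2}\|_F^2\le8\nu\|H\tilde XH\|_F^2=16\nu h_M(X)$.

\medskip\noindent\emph{Part (iii).} Increasing $u$ is always feasible, so $\partial_uF(u,M)\ge0$. This says that
\[
\|H_1-I\|_F^2=\|H_2-I\|_F^2=\sum_j\frac{\tau_j^4}{(u-\tau_j^2)^2}\le\frac1\nu .
\]
Writing $H_k=I+(H_k-I)$, we get
\[
\E\|H_1x\|_2^2\le2+\frac{2\sigma}{\nu}\le4,\qquad
\E[\|H_2v\|_2^2\mid x]\le2\alpha+\frac{2\beta q}{\nu}\le2(\alpha+\beta).
\]
The first bound follows because $h_M(xv^\top)=\|H_1x\|_2^2\|H_2v\|_2^2$. For the second, $\E(x^\top Yv)^2\le\beta q\,\E\|Y^\top x\|_2^2\le\beta q\sigma\|Y\|_F^2$, and $q\sigma\le\nu^2/4$.\qed

\subsection{Computation and Feasibility of the Iterates}\label{app:step}

Define
\[
\Psi(M)=\min_N\big\{\lambda\|M-N\|_2+\gamma U(N)\big\}.
\]
Let $M^{[r]}$ be obtained from $M$ by replacing each singular value $\tau_j$ with $(\tau_j-r)_+$, so that $\|M-M^{[r]}\|_2\le r$. If $\|M-N\|_2=r$, Weyl's inequality shows that the singular values of $N$ dominate those of $M^{[r]}$. As $F$ increases in each singular value, it suffices to minimize $\lambda r+\gamma F(u,M^{[r]})$ over $r\ge0$ and $u\ge u_0$. This function is lower semicontinuous and coercive, so the minimum is attained. It is also convex, because $u\tau^2/(u-\tau^2)=\tau^2+\tau^4/(u-\tau^2)$ is jointly convex and increases in $\tau\ge0$.

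Let $N$ be a minimizer and let $X$ be any matrix. Comparing $N$ with $N+tX$ and using Lemma~\ref{lem:pot}(ii) gives, as $t\downarrow0$,
\[
0\le t\lambda\|X\|_2+t\ip{\gamma D_N}{X}+O(t^2).
\]
By duality of the spectral and trace norms, $\|\gamma D_N\|_{\tr}\le\lambda$. Hence all $Z^{(i)}$, and their average, lie in $\cZ$.

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Write $\E_i$ for expectation given the first $i-1$ points, and put
\[
h_i=h_{N_i}(X_i),\qquad\xi_i=\ip{Z^*-Z^{(i)}}{X_i},\qquad\zeta_i=\theta_i(\xi_i-16\gamma\nu h_i).
\]

\noindent\emph{Moments.} We have $X_i=x_iv^\top$ with $|v_l|\le m_l/\sqrt s$. By Cauchy--Schwarz and $\sum_lm_l=s$, this gives $vv^\top\preceq\diag(m_1,\dots,m_L)$. By \eqref{eq:mom}, Lemma~\ref{lem:pot}(iii) applies conditionally with $\alpha=2$ and $\beta=1$. Since $\|Z^*-Z^{(i)}\|_F\le2\lambda$,
\begin{equation}\label{eq:m2}
\E_ih_i\le24,\qquad\E_i\xi_i^2\le\lambda^2\nu^2,\qquad\E_i(1-\theta_i)\le384/u_0,
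\end{equation}
where the last bound is Markov's inequality.

\medskip\noindent\emph{A pathwise bound.} Use $N_i+\theta_iX_i$ as a candidate in the definition of $\Psi(M_i)$. Lemma~\ref{lem:pot}(ii) gives
\[
\Psi(M_i)\le\Psi(M_{i-1})+\theta_i\ip{Z^{(i)}}{X_i}+16\gamma\nu\theta_ih_i .
\]
Also $\Psi(0)\le\gamma u_0$, and by Lemma~\ref{lem:pot}(i),
\[
\Psi(M_n)\ge\lambda\|M_n\|_2+\min_{t\ge0}(\gamma t^2-\lambda t)\ge\ip{Z^*}{M_n}-\frac{\lambda^2}{4\gamma}.
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:path}
\sum_i\zeta_i\le\frac{\lambda^2}{4\gamma}+\gamma u_0\le11\lambda\sqrt{n\nu}.
\end{equation}

\noindent\emph{The risk.} Convexity gives $\sqrt s\,\cE(Z^{(i)})\le\E_i\xi_i$. By \eqref{eq:m2} and Cauchy--Schwarz applied to $(1-\theta_i)\xi_i$,
\[
\E_i\xi_i\le\E_i\zeta_i+384\gamma\nu+\lambda\nu\sqrt{384/u_0}\le\E_i\zeta_i+30\lambda\sqrt{\nu\Lambda/n}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:risk}
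n\sqrt s\,\cE(\bar Z)\le\sum_i\E_i\zeta_i+30\lambda\sqrt{n\nu\Lambda}.
\end{equation}
Taking expectations and using \eqref{eq:path} proves the bound in expectation.

For the tail bound we use Freedman's inequality \cite{Fre}: a sum of martingale differences that are bounded by $a$ and have total conditional variance at most $V$ exceeds $\sqrt{2V\Lambda}+2a\Lambda/3$ with probability at most $e^{-\Lambda}$. When $\theta_i=1$ we have $\|X_i\|_F^2\le h_i\le u_0/16$. Since $\nu\le2$ and $\gamma\sqrt{u_0}\le\lambda/40$,
\[
|\zeta_i|\le\tfrac12\lambda\sqrt{u_0}+\gamma\nu u_0\le\lambda\sqrt{u_0},\qquad
\E_i\zeta_i^2\le2\lambda^2\nu^2+2(\gamma\nu u_0)(384\gamma\nu)\le3\lambda^2\nu^2 .
\]
So with probability at least $1-\delta$,
\[
\sum_i(\E_i\zeta_i-\zeta_i)\le\lambda\nu\sqrt{6n\Lambda}+\tfrac43\lambda\sqrt{u_0}\,\Lambda\le5\lambda\sqrt{n\nu\Lambda}.
\]
Together with \eqref{eq:path} and \eqref{eq:risk}, this completes the proof.\qed

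\medskip\noindent{\bf Remark on ranking losses.} Under (A3)(b), let $f$ be any convex function of the observed scores $t_l=\ip{Z_l}{x}$, $l\in\Omega$, that is $s^{-1/2}$-Lipschitz in the Euclidean norm. Then $v$ is supported on $\Omega$ and $\|v\|_2\le1$, so again $vv^\top\preceq\diag(m_1,\dots,m_L)$ and the proof is unchanged. An example is $s^{-2}\sum(1-t_l+t_{l'})_+$, summed over $l,l'\in\Omega$ with $y^l>y^{l'}$.

\section{Analyzing Empirical Risk Minimization}\label{app:erm}

We prove Theorem~\ref{thm:erm} in four steps.
\begin{enumerate}
\item We bound the excess risk by a one-sided uniform deviation.
\item We restrict to a random set of labels so that each point keeps at most one label. This shrinks the trace norm by a factor $\sqrt s$.
\item We symmetrize and contract one point at a time, skipping points of large leverage.
\item We bound the spectral norm of the resulting martingale with the potential $U$.
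\end{enumerate}

\subsection{Step 1: Reducing to a One-sided Deviation}

Let $S=\sup_{Z\in\cZ}(\cL(Z)-\hL(Z))$. Since $\hL(\hat Z)\le\hL(Z^*)$,
\[
\cE(\hat Z)\le S+\hL(Z^*)-\cL(Z^*).
\]
The right side has expectation $\E S$. If $0\le\ell\le1$, it changes by at most $2/n$ when one point is replaced. By McDiarmid's inequality it then exceeds $\E S+\sqrt{2\log(1/\delta)/n}$ with probability at most $\delta$. It remains to show that $\E S\le C(R+\Delta)$.

\subsection{Step 2: Isolating One Label per Point}

For $A\subseteq[L]$, let $Z_A$ be $Z$ with the columns outside $A$ set to zero.

\begin{lemma}\label{lem:split}
For every $Z$ there are $c_1,\dots,c_L\ge0$ with $\sum_lc_l=\|Z\|_{\tr}^2$ such that $\|Z_A\|_{\tr}^2\le\sum_{l\in A}c_l$ for all $A$.
\end{lemma}
\begin{proof}
By the SVD, $Z=PQ$ with $\|P\|_F^2=\|Q\|_F^2=\|Z\|_{\tr}$. Then $\|Z_A\|_{\tr}=\|PQ_A\|_{\tr}\le\|P\|_F\|Q_A\|_F$. Take $c_l=\|P\|_F^2\|Q_l\|_2^2$.
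\end{proof}

Let $A$ contain each label independently with probability $1/s$, independently of the data. The same set $A$ is used for all points. Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:shrink}
\E_A\|Z_A\|_{\tr}^2\le\lambda^2/s\qquad(Z\in\cZ).
\end{equation}
If $\Omega\cap A$ consists of a single label $l$, define (with $0^0=1$)
\[
a=m_l(1-1/s)^{1-|\Omega|},\qquad f^A(Z)=a\,\ell(y^l,\ip{Z_l}{x}),\qquad X=a\,x\be_l^\top .
\]
Here $1\le a\le e\,m_l$, because $1\le|\Omega|\le s$. In every other case set $a=0$, $f^A=0$ and $X=0$. By (A2),
\begin{equation}\label{eq:lip}
0\le f^A(Z)\le a+|\ip ZX|,\qquad|f^A(Z)-f^A(Z')|\le|\ip{Z-Z'}{X}| .
\end{equation}

For $l\in\Omega$ we have $\PP_A[\Omega\cap A=\{l\}]=s^{-1}(1-1/s)^{|\Omega|-1}$. Hence $\E_Af^A=f$ at every training point. Let $\cL^A$ be the expectation of $f^A$ with $A$ fixed. Fix $\mu>0$ and define
\[
V^A=\E\sup_{Z\in\cZ}\Big\{\sum_{i=1}^n\big(\cL^A(Z)-f_i^A(Z)\big)-\mu\|Z_A\|_{\tr}^2\Big\},
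\]
again with $A$ fixed. By \eqref{eq:shrink}, for each $Z\in\cZ$ the average over $A$ of the expression in braces is at least $n(\cL(Z)-\hL(Z))-\mu\lambda^2/s$. Therefore
\begin{equation}\label{eq:iso}
n\,\E S\le\mu\lambda^2/s+\E_AV^A .
\end{equation}

\subsection{Step 3: Symmetrizing and Contracting with Skipped Points}

Fix $A$ and a number $u_0\ge n\nu$. Put $v=a^{3/2}\be_l$, with $v=0$ when $a=0$, and let $\beta=5e^3$. By \eqref{eq:mom},
\[
\E[vv^\top\mid x]\preceq\beta qI,\qquad\E[\|v\|_2^2\mid x]\le\alpha_A,
\]
where $\alpha_A=\beta s\sum_{l\in A}p_l$ under (A3)(a) and $\alpha_A=e^3$ under (A3)(b). Put $\Gamma_A=8(\alpha_A+\beta)$. In both cases $\E_A\Gamma_A\le16\beta$. Since $xv^\top=\sqrt a\,X$, and $a\ge1$ whenever $X\ne0$, Lemma~\ref{lem:pot}(iii) gives, for all $M$ and $Z$,
\begin{equation}\label{eq:lev}
\E h_M(X)\le\E[a\,h_M(X)]\le\Gamma_A,\qquad
\E\ip ZX^2=\E\ip{Z_A}{X}^2\le\tfrac14\beta\nu^2\|Z_A\|_{\tr}^2 .
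\end{equation}

Let $\theta_M$ be the indicator of the event $h_M(X)\le u_0/16$, so that $1-\theta_M\le16h_M(X)/u_0$. By \eqref{eq:lip}, \eqref{eq:lev} and Cauchy--Schwarz,
\begin{equation}\label{eq:err}
\E\big[(1-\theta_M)f^A(Z)\big]\le\err(Z):=\frac{16\Gamma_A}{u_0}+2\nu\sqrt{\frac{\beta\Gamma_A}{u_0}}\;\|Z_A\|_{\tr}.
\end{equation}
This bound does not depend on $M$.

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, and let $X_k$ be the matrix $X$ of the $k$th point. Define
\[
M_0=0,\qquad M_k=M_{k-1}+\epsilon_k\theta_kX_k,
\]
where $\theta_k$ is $\theta_{M_{k-1}}$ evaluated at the $k$th point. For $0\le k\le n$ put
\[
V_k=\E\sup_{Z\in\cZ}\Big\{2\ip{M_k}{Z}+k\err(Z)+\sum_{i>k}\big(\cL^A(Z)-f_i^A(Z)\big)-\mu\|Z_A\|_{\tr}^2\Big\}.
\]

\begin{lemma}\label{lem:hyb}
$V^A=V_0\le V_1\le\dots\le V_n$.
\end{lemma}
\begin{proof}
Fix $k\ge1$. Condition on $\epsilon_1,\dots,\epsilon_{k-1}$ and on all points except the $k$th. This fixes $M_{k-1}$ and the function
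\[
\Phi(Z)=2\ip{M_{k-1}}{Z}+k\err(Z)+\sum_{i>k}\big(\cL^A(Z)-f_i^A(Z)\big)-\mu\|Z_A\|_{\tr}^2 .
\]
Note that $\Phi$ does not involve the indicators $\theta_i$ with $i>k$, which would depend on the $k$th point.

Let $g=\theta_kf_k^A$, and let $g'$ be a conditionally independent copy of $g$. From $f_k^A\ge0$ and \eqref{eq:err} we get $\cL^A-f_k^A\le\E g'-g+\err$. The conditional expectation of the supremum in $V_{k-1}$ is thus at most
\[
\E\sup\{\Phi+\E g'-g\}\le\E\sup\{\Phi+g'-g\}=\E\sup\{\Phi+\epsilon_k(g'-g)\}\le\E\sup\{\Phi+2\epsilon_kg\}.
\]
These steps use Jensen's inequality, exchangeability of $g$ and $g'$, and a split of $\Phi$ into two halves.

Now fix the $k$th point as well. We apply the contraction argument for a single sign (as in \cite{MZ}), using \eqref{eq:lip}:
\begin{align*}
\E_{\epsilon_k}\sup\{\Phi+2\epsilon_kg\}
&=\sup_{Z,Z'}\Big\{\frac{\Phi(Z)+\Phi(Z')}{2}+g(Z)-g(Z')\Big\}\\
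&\le\sup_{Z,Z'}\Big\{\frac{\Phi(Z)+\Phi(Z')}{2}+\theta_k|\ip{Z-Z'}{X_k}|\Big\}\\
&=\E_{\epsilon_k}\sup_Z\big\{\Phi(Z)+2\epsilon_k\theta_k\ip{Z}{X_k}\big\}.
\end{align*}
In the last step the absolute value can be dropped by symmetry in $Z$ and $Z'$. Averaging gives $V_{k-1}\le V_k$.
\end{proof}

\subsection{Step 4: Bounding the Spectral Norm of the Martingale}

Every increment of $(M_k)$ satisfies the hypothesis of Lemma~\ref{lem:pot}(ii). The linear term there vanishes on averaging over $\epsilon_k$. By Lemma~\ref{lem:pot}(i), \eqref{eq:lev} and $n\nu\le u_0$,
\[
\E\|M_n\|_2^2\le\E U(M_n)\le u_0+16n\nu\Gamma_A\le(1+16\Gamma_A)u_0 .
\]
The columns of $M_n$ outside $A$ vanish, so $\ip{M_n}{Z}\le\|M_n\|_2\|Z_A\|_{\tr}$. Maximizing over the value of $\|Z_A\|_{\tr}$ gives
\[
V_n\le\frac{16n\Gamma_A}{u_0}+\frac1\mu\,\E\Big(\|M_n\|_2+n\nu\sqrt{\beta\Gamma_A/u_0}\Big)^2
\le C(1+\Gamma_A)\Big(\frac n{u_0}+\frac{u_0}{\mu}\Big).
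\]
Combine this with Lemma~\ref{lem:hyb} and \eqref{eq:iso}, and take $\mu=\sqrt{su_0}/\lambda$. Since $\E_A\Gamma_A\le16\beta$,
\[
\E S\le C\Big(\frac{\lambda\sqrt{u_0}}{n\sqrt s}+\frac1{u_0}\Big).
\]
The choice $u_0=\max\{n\nu,1/\Delta\}$ yields $\E S\le C(R+\Delta)$, which proves Theorem~\ref{thm:erm}.\qed

\section{Lower Bounds}\label{app:lower}

We use uniform sampling and the hinge loss throughout. The upper bounds in Theorem~\ref{thm:lower} follow from Theorems~\ref{thm:erm} and~\ref{thm:alg} and from \eqref{eq:triv}. For the lower bounds we work with the \emph{gain}
\[
1-\cL(Z)=\frac1L\sum_l\E\min\{1,y^l\ip{Z_l}{x}\}.
\]
When the distribution is chosen at random, the average excess risk is a lower bound on the worst-case risk.

\subsection{Lower Bound for Learners with Bounded Trace Norm}

Part (i) of Theorem~\ref{thm:lower} follows from the next two claims, since $R\le b/\sqrt n+b\sqrt{\sigma T/n}$.

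\begin{claim}
Every learner with outputs in $\cZ$ has worst-case risk at least $c\min\{B,b/\sqrt n\}$.
\end{claim}
\begin{proof}
Let $d=4n$ and $\rho^2=\min\{1,d\sigma,d/b^2\}$, and draw $v\in\{\pm1\}^d$ uniformly. Let $x=\rho\be_j$ with $j$ uniform in $[d]$, and let all labels equal $v_j$. Then (A1) holds. The predictor $bv\one^\top/\sqrt d$ lies in $\cZ$ and has gain
\[
\rho b/\sqrt d=\min\{B,\ b/(2\sqrt n)\}.
\]
The gain of any $Z$ is at most $\frac{\rho}{dL}\ip{v\one^\top}{Z}$. Given the sample, the mean of $v$ has at most $n$ nonzero entries, each $\pm1$. The learner's expected gain is therefore at most $\frac{\rho}{dL}\lambda\sqrt{nL}=\rho b/(2\sqrt d)$.
\end{proof}

\begin{claim}
Every learner with outputs in $\cZ$ has worst-case risk at least $c\min\{B,b\sqrt{\sigma T/n}\}$.
\end{claim}
\begin{proof}
Let $d=1$, draw $v\in\{\pm1\}^L$ uniformly, and put
\[
\pi=\min\Big\{\frac12,\frac{T}{144n}\Big\},\qquad\rho=\min\Big\{\sqrt{\frac{\sigma}{2\pi}},\frac1{\pi b}\Big\}.
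\]
Let $(x,y)$ equal $(\rho,v)$ with probability $\pi$, $(\pi\rho,\one)$ with probability $1/2$, and $(0,\one)$ otherwise. Then $\E x^2\le2\pi\rho^2\le\sigma$. A predictor in $\cZ$ is a vector $z$ with $\|z\|_2\le b\sqrt L$, and its gain on label $l$ is
\[
\pi\min\{1,v_l\rho z_l\}+\tfrac12\min\{1,\pi\rho z_l\}.
\]
Taking $z_l=b$ when $v_l=1$, and $z_l=0$ otherwise, gives expected gain $\frac\pi2\min\{1,\rho b\}+\frac14\pi\rho b$.

Let $J$ be the set of labels revealed at points with $x=\rho$. Then $\E|J|\le n\pi s\le L/144$. For $l\in J$ the learner's gain is at most $\frac32\pi\rho|z_l|$. For $l\notin J$ the sign $v_l$ is uniform given the sample, so the conditional expected gain is at most
\[
\tfrac\pi2\big(\min\{1,\rho z_l\}+\min\{1,-\rho z_l\}+\rho z_l\big)\le\tfrac\pi2\min\{1,\rho|z_l|\}.
\]
Average over $l$, using concavity and Cauchy--Schwarz. The learner's expected gain is at most
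\[
\tfrac\pi2\min\{1,\rho b\}+\tfrac32\pi\rho b\,\E\sqrt{|J|/L}\le\tfrac\pi2\min\{1,\rho b\}+\tfrac18\pi\rho b .
\]
The expected excess risk is thus at least $\pi\rho b/8=\frac18\min\{1,b\sqrt{\sigma\pi/2}\}$.
\end{proof}

\subsection{Lower Bound for Empirical Risk Minimization}

We prove the lower bound in Theorem~\ref{thm:lower}(ii). Its hypothesis is equivalent to $n\Delta\ge1$. If $n\le T$ then $R\ge B$, and if $\Delta\le16b/\sqrt n$ then $\Delta\le16R$. In these cases part (i) suffices. Since $\Delta^3=b^2T/n^2$, we may therefore assume
\[
n>T,\qquad1\le n\Delta\le T/256 .
\]
By part (i), it remains to find a distribution on which ERM has expected excess risk at least $c\min\{b\sqrt\sigma,\Delta\}$.

\medskip\noindent\emph{The distribution.} Take coordinates $0,1,\dots,K$ with $K\ge\max\{4n^2,1/\sigma\}$. Put
\[
\rho=(2\Delta)^{-1/2},\qquad\omega=\min\{\sqrt\sigma,\ \Delta/(64b)\}.
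\]
All labels equal $+1$. With probability $1/2$, $x=\omega\be_0$. With probability $\Delta$, $x$ is uniform on $\{\pm\rho\be_j:1\le j\le K\}$, and we call the point \emph{rare}. Otherwise $x=0$. Then (A1) holds.

Write $z$ for row $0$ of $Z$, and $Z'$ for the remaining rows. By symmetry, rare points contribute at most zero to the population gain. So the gain of $Z$ is at most $\omega\|z\|_2/(2\sqrt L)$. The predictor $b\be_0\one^\top\in\cZ$ has gain $\omega b/2$. Hence
\begin{equation}\label{eq:miss}
\|z\|_2^2\le\tfrac{255}{256}\lambda^2\quad\Longrightarrow\quad\cE(Z)\ge\omega b/1024 .
\end{equation}

\noindent\emph{A good event.} A \emph{rare slot} is a pair $(i,j)$, where $i$ is a rare point and $j\in[s]$. It \emph{collides} if its location $l_i^j$ is also the location of another rare slot. Consider four events.
\begin{enumerate}
\item There are at least $k=\lceil n\Delta/2\rceil$ rare points. This has probability at least $1/2$, since $k\le\lfloor n\Delta\rfloor$ and a binomial median is at least the integer part of the mean \cite{KB}.
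\item The rare points use distinct coordinates. This fails with probability at most $n^2/(2K)\le1/8$.
\item At most $ns\Delta/16$ rare slots collide. The expected number is at most $ns\Delta(s+ns\Delta)/L\le ns\Delta/128$, so this fails with probability at most $1/8$.
\item The vector $w=\frac1{ns}\sum_{i,j}\be_{l_i^j}$, summed over all points, has $\|w\|_2\le4/\sqrt L$. Since $\E\|w\|_2^2\le\frac1{ns}+\frac1L\le\frac2L$, this fails with probability at most $1/8$.
\end{enumerate}
All four hold with probability at least $1/8$, and we work on that event.

\medskip\noindent\emph{Memorizing is profitable.} Choose $k$ rare points. For each, set the row of its coordinate to $\pm1/(2\rho)$ on its observed labels, with the sign of that point. Set all other entries to zero. Since $\lambda=n\sqrt s\,\Delta^{3/2}$, this matrix has trace norm at most $k\sqrt s/(2\rho)\le\lambda$. Its empirical gain $1-\hL$ is $k/(2n)\ge\Delta/4$.

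\medskip\noindent\emph{Good predictors cannot compete.} Let $Z\in\cZ$ have $\|z\|_2^2>\frac{255}{256}\lambda^2$. Lemma~\ref{lem:split}, applied to $Z^\top$, gives $\|z\|_2^2+\|Z'\|_{\tr}^2\le\lambda^2$. So $\|Z'\|_{\tr}\le\lambda/16$. The empirical gain of $Z$ has three parts.
\begin{itemize}
\item Points with $x=\omega\be_0$ contribute at most $\omega\|w\|_2\|z\|_2\le4\omega b\le\Delta/16$.
\item Colliding rare slots contribute at most $\Delta/16$, since each contributes at most $1/(ns)$.
\item The other rare slots contribute at most $\frac{\rho}{ns}\ip{Z'}{Q}$, where $Q$ has entries in $\{0,\pm1\}$, with at most $s$ nonzero entries in each row and at most one in each column. As $\|Q\|_2\le\sqrt s$, this is at most $\rho\lambda/(16n\sqrt s)\le\Delta/16$.
\end{itemize}
The total is less than $\Delta/4$, so $Z$ is not an empirical risk minimizer. By \eqref{eq:miss}, with probability at least $1/8$ every minimizer has excess risk at least $\min\{b\sqrt\sigma,\Delta/64\}/1024$. Excess risks in $\cZ$ are nonnegative, so this completes the proof of Theorem~\ref{thm:lower}.\qed

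\subsection{Lower Bound for Bounded Features and Arbitrary Predictors}

The last claim is a standard argument of Assouad type.

\begin{claim}\label{cl:bounded}
Suppose $b^{-2}\le\sigma\le b^{-1}$ and $n\ge\max\{T/\sigma,b^2\}$. For every learner, whose output may be any map $\R^d\to\R^L$, there is a distribution with $\|x\|_2\le1$ satisfying (A1) on which the expected excess risk is at least $cR$.
\end{claim}
\begin{proof}
The hypotheses imply $b\ge1$. Let $x=\be_j$ with probability $\pi$ for each $j\in[d]$. With the remaining probability let $x=0$ and $y=\one$. For a random sign matrix $V$, let $\E[y^l\mid x=\be_j]=\kappa V_{jl}$, where $\kappa=1/(4\sqrt k)$. We use two choices of parameters.
\begin{enumerate}
\item Take $d=\lfloor b\rfloor$, $\pi=\sigma$ and $k=n\sigma/T$. The entries of $V$ are independent uniform signs, and the labels are independent given $x$. Here $\|V\|_{\tr}\le d\sqrt L\le\lambda$.
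\item Take $d=\lfloor b^2\rfloor$, $\pi=b^{-2}$ and $k=n/b^2$. Each row of $V$ is constant, with independent uniform signs, and all labels of a point coincide. Here $\|V\|_{\tr}=\sqrt{dL}\le\lambda$.
\end{enumerate}
In both cases (A1) holds, $k\ge1$, and the predictor $V\in\cZ$ has gain $d\pi\kappa$.

In expectation, at most $k$ training points reveal a label governed by a given independent sign. Flipping that sign therefore changes the law of the sample by relative entropy at most $k\kappa\log\frac{1+\kappa}{1-\kappa}\le3/16$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Clipping predictions to $[-1,1]$ does not increase the hinge loss. The learner's clipped prediction $t_{jl}$ for label $l$ at $\be_j$ satisfies $\E[V_{jl}t_{jl}]\le1/2$. Its expected gain is thus at most $d\pi\kappa/2$, and its expected excess risk is at least $d\pi\kappa/2$. This is at least $\frac1{16}b\sqrt{\sigma T/n}$ in the first case and $\frac1{16}b/\sqrt n$ in the second.
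\end{proof}

\end{document}
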